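\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{coro}[theorem]{\bf Corollary}
\newtheorem{defn}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bx{{\bf x}}
\def\bz{{\bf z}}
\def\cB{{\cal B}}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cL{{\cal L}}
\def\cM{{\cal M}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Optimal Learning Rates and the Price of Linearity for Multi-task Learning with Bounded Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
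\maketitle

\begin{abstract}
Learning rates of multi-task regularization networks are often derived for outputs that are bounded in some norm. We study how far such rates can be improved. When each of the $m$ outputs is bounded, as in the work of Gui and Zhang, we determine the minimax error for every kernel up to an absolute constant, at all sample sizes for which their estimate is nontrivial. An algorithm that is linear in the outputs attains it. This conclusion depends on the norm. For outputs bounded in the $\ell_p$ norm with $1\le p\le2$, the largest ratio between the squared errors of the best linear algorithm and the best algorithm has exact order $m^{(2/p-1)(2-2/p)}$. The ratio stays bounded as the number of tasks grows if and only if $p=1$ or $2\le p\le\infty$. Over all norms, its exact order is $\sqrt m$.
\end{abstract}

\section{Introduction}

A learning rate bounds the distance between the function that an algorithm learns from $n$ samples and the regression function. An upper bound alone does not tell whether a slow rate is due to the analysis, to the algorithm, or to the problem. In multi-task learning this question concerns the number $m$ of tasks as well as $n$.

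Rates for single-task regularization networks go back to Cucker, Smale and Zhou \cite{CS,SZ}, and the multi-task networks to \cite{EMP,MP}. Caponnetto and De Vito \cite{CDV} found the optimal exponent of $n$ under polynomial decay of the eigenvalues. For a scalar kernel multiplied by a fixed operator, optimal exponents in a scale of norms were obtained in \cite{LMMG,MSMGL}. These works measure the noise in a Hilbert norm. Gui and Zhang \cite{GZ} measure the error in the Euclidean norm but bound the outputs in the maximum norm, and they keep track of $m$. Under a source condition of order $\frac12<r\le1$ they prove the rate $m^{\frac{6r-1}{4r+2}}n^{-\frac{2r-1}{4r+2}}$. They give no lower bound.

A regularization network is linear in the outputs, and a source condition describes an ellipsoid. Under Gaussian noise, linear estimators are nearly minimax on ellipsoids \cite{Pinsker,DLM}. The results closest to ours are those of Juditsky and Nemirovski \cite{JN}, who allow an uncertain noise covariance and lose a logarithmic factor, and of Pathak, Wainwright and Xiao \cite{PWX}, who determine the risk under random design up to a constant. Their lower bounds use Gaussian noise, which bounded outputs exclude. Levy and Duchi \cite{LD} study an analogous question in stochastic optimization. There, methods of linear type are optimal on axis-parallel ellipsoids under every $\ell_p$ bound on the gradients. One might therefore expect the norm that bounds the outputs to have no bearing on the optimality of linear algorithms.

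We show that it does, and we determine by how much. For outputs in the $\ell_p$ ball, the largest factor that the best linear algorithm can lose in squared error has exact order
$$
m^{(2/p-1)(2-2/p)},\qquad 1\le p\le2,
$$
and it is bounded in $m$ for $2\le p\le\infty$ (Theorem \ref{price}). Thus a power of $m$ is lost for every $p$ strictly between $1$ and $2$, and none at either endpoint. For the maximum norm we obtain the minimax error of each individual problem in \cite{GZ} within a factor $373$, whatever the number of tasks (Theorem \ref{cube}). In particular, the best possible rate under the hypotheses of \cite{GZ} is $(m^2/n)^{r/(2r+1)}$.

Section 2 describes the setting and bounds the error of the best linear algorithm. Section 3 constructs bounded outputs that can replace Gaussian noise in lower bounds, which is the main new step. Section 4 proves the lower bounds, gives the matching examples, and states the final results.

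\section{Multi-task Learning with Bounded Outputs}

Let $X$ be an infinite compact metric space and $Y=\bR^m$. Let $\rho_X$ be a Borel probability measure on $X$ that is positive on nonempty open sets, and let $\|\cdot\|_\rho$ be the norm of $L^2_\rho(X,Y)$. Let $K$ be a continuous matrix-valued reproducing kernel on $X$ that is universal, meaning that its space $\cH_K$ is dense in $C(X,Y)$. Set $\kappa^2:=\max_{x,j}K_{jj}(x,x)$. We use two standard facts \cite[Sections 3 and 4]{GZ}.
\begin{enumerate}
\item The integral operator $L_K$ has an orthonormal basis of continuous eigenfunctions $\phi_j$, whose eigenvalues $\lambda_j>0$ decrease to zero, and $K(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')^T$.
\item If $f=\sum_j\theta_j\phi_j$, then $\|f\|_K^2=\sum_j\theta_j^2/\lambda_j$ and $\sup_x\|f(x)\|_\infty\le\kappa\|f\|_K$.
\end{enumerate}

Fix $r>0$. For $R>0$, the source condition defines the ellipsoid
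\begin{equation}\label{source}
\cF:=\{L_K^rg:\|g\|_\rho\le R\}=\Bigl\{\sum_j\theta_j\phi_j:\sum_j\theta_j^2/a_j^2\le1\Bigr\},\qquad a_j:=R\lambda_j^r.
\end{equation}
Theorems \ref{upper} and \ref{lower} will use only that the $a_j$ are positive and decrease to zero.

Let $Q\subset Y$ be the closed unit ball of a norm $\|\cdot\|_Q$. The unit ball of $\|\cdot\|_p$ is denoted by $B_p^m$. Let $\cP$ be the set of probability measures $\rho$ on $X\times Q$ with marginal $\rho_X$ whose regression function $f_\rho(x)=\int y\,d\rho(y|x)$ lies in $\cF$. An algorithm maps an i.i.d.\ sample $\bz=\{(x_i,y_i):1\le i\le n\}$ measurably to a function $f_\bz\in L_\rho^2(X,Y)$. It may use $\cF$, $Q$ and $\rho_X$.

\begin{defn}
An algorithm is {\bf linear} if $f_\bz$ is an affine function of $(y_1,\dots,y_n)$ for each $\bx=(x_1,\dots,x_n)$. The {\bf minimax error} is
$$
\cM_n:=\inf_{f_\bz}\ \sup_{\rho\in\cP}E\|f_\bz-f_\rho\|_\rho^2,
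$$
and $\cL_n$ is the same infimum over linear algorithms.
\end{defn}

The regularization network
$$
f_{\bz,\lambda}:=\arg\min_{f\in\cH_K}\frac1n\sum_{i=1}^n\|f(x_i)-y_i\|_2^2+\lambda\|f\|_K^2
$$
is linear. It remains linear if one changes the kernel, puts matrix weights in the loss, or chooses these and $\lambda$ from $\bx$.

\begin{defn}
The ellipsoid $\cF$ is {\bf compatible} with $Q$ if every $f\in\cF$ takes values in $Q$ almost everywhere. The {\bf price of linearity} $G(Q)$ is the supremum of $\cL_n/\cM_n$ over all $X,\rho_X,K,R,n$ for which $\cF$ is compatible with $Q$.
\end{defn}

Compatibility says that every member of $\cF$ occurs as a regression function. A large value of $G(Q)$ is therefore caused by the noise alone, since the set of regression functions is an ellipsoid.

We next introduce the quantity with which both errors will be compared. Write $A\preceq B$ if $B-A$ is positive semi-definite. The compact convex set
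$$
\cS(Q):=\conv\{vv^T:v\in Q\}
$$
consists of the second moment matrices of random vectors in $Q$. Fix a positive definite $\Sigma_*\in\cS(Q)$. For $d\in\bN$ put
$$
\Phi(x):=(\phi_1(x),\dots,\phi_d(x))\in\bR^{m\times d},\qquad D:=\diag(a_1,\dots,a_d),\qquad\Theta:=DB_2^d.
$$

\begin{defn}
A triple $(d,\Omega,\Sigma)$ is {\bf admissible} if $\Omega$ is a positive definite $d\times d$ matrix with $\sum_j\Omega_{jj}/a_j^2\le1$, and $\Sigma:X\to\cS(Q)$ is a Borel map with finitely many values, all positive definite. We set
\begin{equation}\label{Bn}
J:=\int_X\Phi^T\Sigma^{-1}\Phi\,d\rho_X,\qquad\Gamma:=(\Omega^{-1}+nJ)^{-1},\qquad\cB_n:=\sup\tr\Gamma,
\end{equation}
where the supremum is over all admissible triples.
\end{defn}

The following upper bound adapts the duality between linear estimators and Gaussian priors used in \cite{JN,PWX}. It does not require compatibility.

\begin{theorem}\label{upper}
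We have $\cM_n\le\cL_n\le\cB_n$.
\end{theorem}
\begin{proof}
Fix $d$. For $A$ in the Hilbert space $L^2_\rho(X,\bR^{d\times m})$ put $\bar A:=\int A\Phi\,d\rho_X$ and
$$
\Psi(A;\Omega,\Sigma):=\tr\bigl((I-\bar A)\Omega(I-\bar A)^T\bigr)+\frac1n\int_X\tr(A\Sigma A^T)\,d\rho_X.
$$
This is convex and continuous in $A$, with gradient $-2(I-\bar A)\Omega\Phi^T+\frac2nA\Sigma$. At $A=n\Gamma\Phi^T\Sigma^{-1}$ we have $I-\bar A=\Gamma\Omega^{-1}$, so the gradient vanishes. Hence
\begin{equation}\label{minA}
\min_A\Psi(A;\Omega,\Sigma)=\tr(\Gamma\Omega^{-1}\Gamma)+n\tr(\Gamma J\Gamma)=\tr\Gamma.
\end{equation}
On the other hand, the supremum over admissible $(\Omega,\Sigma)$ is
\begin{equation}\label{PsiA}
\Psi(A):=\max_{\theta\in\Theta}\|(I-\bar A)\theta\|_2^2+\frac1n\int_X\max_{v\in Q}\|A(x)v\|_2^2\,d\rho_X(x).
\end{equation}
It is approached by taking $\Omega$ near $\theta\theta^T$ and $\Sigma(x)$ near $v(x)v(x)^T$, where $v(x)$ is a maximizer within a fine finite net of $Q$.

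Let $0<\eta<1$, and consider only the convex set of admissible pairs with $\Sigma=(1-\eta)\Sigma'+\eta\Sigma_*$ for some admissible $\Sigma'$. Since $\Sigma\succeq\eta\Sigma_*$ and $\tr\Gamma\le a_1^2$, the minimizers in (\ref{minA}) all lie in one closed ball. This ball is weakly compact. The function $\Psi$ is convex and weakly lower semicontinuous in $A$, and it is affine and continuous in $(\Omega,\Sigma)$ for the uniform norm. Sion's minimax theorem \cite{Sion} therefore lets us exchange the minimum over the ball with the supremum. We obtain an $A$ with $(1-\eta)\Psi(A)\le\cB_n$.

Take $f_\bz:=\Phi\hat\theta$ with $\hat\theta:=\frac1n\sum_iA(x_i)y_i$. Write $f_\rho=\Phi\theta+g$ with $\theta\in\Theta$ and $\|g\|_\rho\le a_{d+1}$. Then $E\hat\theta=\bar A\theta+\int Ag\,d\rho_X$, and $E\|\hat\theta-E\hat\theta\|_2^2$ is at most the second term of (\ref{PsiA}). If $\|\cdot\|_Q\le b\|\cdot\|_2$, the Cauchy--Schwarz inequality gives $\|\int Ag\,d\rho_X\|_2\le ba_{d+1}\sqrt{n\Psi(A)}$. Thus
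$$
\bigl(E\|f_\bz-f_\rho\|_\rho^2\bigr)^{1/2}\le(1+b\sqrt n\,a_{d+1})\sqrt{\cB_n/(1-\eta)}+a_{d+1}.
$$
Let $d\to\infty$ and $\eta\to0$.
\end{proof}

\section{Constructing Bounded Outputs with Small Fisher Information}

Gaussian noise with covariance $\Sigma$ has Fisher information $\Sigma^{-1}$. To reverse Theorem \ref{upper}, we need outputs that carry about as little information, always lie in $Q$, and have a mean exactly proportional to the parameter.

\begin{defn}
A {\bf model in $Q$} consists of a finite set of outcomes $w$, values $y(w)\in Q$, and positive probabilities $p_u(w)$ that are continuously differentiable in a parameter $u$. The values do not depend on $u$. The {\bf mean} and the {\bf information} of the model are
$$
\sum_wp_u(w)y(w)\qquad\mbox{and}\qquad\sum_w\frac{\nabla p_u(w)\nabla p_u(w)^T}{p_u(w)}.
$$
\end{defn}

Information adds over independent outcomes. A substitution $u=B\theta$ turns an information matrix $F$ into $B^TFB$. In the next two lemmas $\Sigma\in\cS(Q)$ is positive definite and $|u|_\Sigma^2:=u^T\Sigma^{-1}u$.

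\begin{lemma}\label{single}
On $\{u:|u|_\Sigma\le1\}$ there is a model in $Q$ with mean $u/2$ and information at most $\Sigma^{-1}$.
\end{lemma}
\begin{proof}
Choose a symmetric, finitely supported probability measure $\nu$ on $Q$ with $\int vv^Td\nu=\Sigma$. The odd function $g_u(v):=v^T\Sigma^{-1}u$ satisfies $\int vg_u\,d\nu=u$ and $\int g_u^2\,d\nu=|u|_\Sigma^2$. Give each atom $v$ of $\nu$ the value $v$ and the probability
$$
p_u(v):=\tfrac12\nu(v)\Bigl(g_u(v)+\sqrt{1+g_u(v)^2}\Bigr).
$$
Add an outcome $*$ with value $0$ and probability
$$
p_u(*):=1-\tfrac12\int\sqrt{1+g_u^2}\,d\nu\ge1-2^{-1/2}>\tfrac14.
$$
By symmetry the probabilities sum to one and the mean is $u/2$. The information in a direction $e\in Y$ equals
$$
\frac12\int\frac{g_u+\sqrt{1+g_u^2}}{1+g_u^2}\,g_e^2\,d\nu+\frac1{4p_u(*)}\Bigl(\int\frac{g_ug_e}{\sqrt{1+g_u^2}}\,d\nu\Bigr)^2.
$$
In the first term the odd part integrates to zero, and the rest is at most $\frac12|e|_\Sigma^2$. Jensen's inequality gives $\int g_u^2/(1+g_u^2)\,d\nu\le\frac12$. By the Cauchy--Schwarz inequality, the second term is then also at most $\frac12|e|_\Sigma^2$.
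\end{proof}

With many tasks, $|u|_\Sigma$ can be much larger than one. We then add several independent outputs. With independent uniform signs $\epsilon_i$, the cost of doing so is the squared type 2 constant for $k$ vectors in $Q$,
$$
t_k(Q):=\frac1k\max_{v_1,\dots,v_k\in Q}E\Bigl\|\sum_{i=1}^k\epsilon_iv_i\Bigr\|_Q^2\ge1.
$$
Truncating the sum would distort its mean. We instead damp each term by a cutoff applied to the sum of the \emph{other} terms, which changes the mean only by a scalar. Multiplying a mean while keeping a variable bounded is a Bernoulli factory problem \cite{KO,NP}, and factories for polytopes are studied in \cite{NPS,PN}. Here we need an information bound for an arbitrary norm.

\begin{lemma}\label{amplify}
Let $k\in\bN$. On $\{u\in Q:|u|_\Sigma^2\le k\}$ there is a model in $Q$ with mean $u/(16\sqrt{t_k(Q)})$ and information at most $3\Sigma^{-1}$.
\end{lemma}
\begin{proof}
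Draw $k$ independent outcomes from Lemma \ref{single} with parameter $u/\sqrt k$, and let $v_1,\dots,v_k$ be their values. Their joint information about $u$ is at most $\Sigma^{-1}$. Put
$$
\ell:=\sqrt{kt_k(Q)},\qquad S:=\sum_{i=1}^kv_i,\qquad S_i:=S-v_i,\qquad\chi(v):=\max\Bigl\{0,1-\frac{\|v\|_Q}{5\ell}\Bigr\}.
$$
We have $\|ES_i\|_Q\le\sqrt k/2\le\ell/2$, and symmetrization gives $E\|S_i-ES_i\|_Q\le2\ell$. Therefore $a(u):=E\chi(S_i)$ lies in $[\frac12,1]$. Define
$$
Z:=\sum_{i=1}^k\chi(S_i)\,v_i.
$$
Since $v_i$ and $S_i$ are independent, $EZ=a(u)\sqrt k\,u/2$. Moreover, for every outcome,
$$
\|Z\|_Q\le\chi(S)\|S\|_Q+\sum_{i=1}^k|\chi(S_i)-\chi(S)|\le\frac{5\ell}4+\frac k{5\ell}\le2\ell.
$$

To remove the scalar $a(u)$, append to the outcome an independent $\beta\in\{0,1\}$ with mean $q:=1/(4a(u))\in[\frac14,\frac12]$. The value $\beta Z/(2\ell)$ lies in $Q$ and has the stated mean. The derivative $\partial_ea$ is the covariance of $\chi(S_1)\in[0,1]$ with the score of the $k$ outcomes. Hence $|\partial_eq|\le|\partial_ea|\le\frac12|e|_\Sigma$. The information of $\beta$ in direction $e$ is thus $(\partial_eq)^2/(q(1-q))\le\frac43|e|_\Sigma^2$, and the total is at most $\frac73|e|_\Sigma^2$.
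\end{proof}

The number of terms that we need is governed by a second constant. It is a quantitative form of the Hilbert--Schmidt property of a normed space \cite{Jarchow}.

\begin{defn}
We denote by $h(Q)$ the infimum of all $h\ge1$ with the following property: for every matrix $\Lambda$ that maps a Euclidean unit ball into $Q$, there is $\Sigma\in\cS(Q)$ with $\Lambda\Lambda^T\preceq h\Sigma$.
\end{defn}

For $p=1$ and $p=\infty$, the next bound on $h$ is the little Grothendieck inequality \cite{Pisier}. We include its classical Gaussian proof (see \cite{Rietz}), together with the standard bounds on $t_k$.

\begin{lemma}\label{constants}
There hold
$$
\begin{aligned}
h(B_p^m)&\le\tfrac\pi2m^{2-2/p},&\quad t_k(B_p^m)&\le k^{2/p-1},&\quad&1\le p\le2,\\
h(B_p^m)&\le\tfrac\pi2m^{2/p},&t_k(B_p^m)&\le p,&&2\le p\le\infty.
\end{aligned}
$$
\end{lemma}
\begin{proof}
Suppose that the rows $\Lambda_j$ of $\Lambda$ have length at most one. For a standard Gaussian vector $g$, put $v_j:=\|\Lambda_j\|_2\sgn(\Lambda_jg)$. Then $v\in B_\infty^m$ and $Evg^T=\sqrt{2/\pi}\,\Lambda$. The second moment matrix of $v-\sqrt{2/\pi}\,\Lambda g$ is therefore
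\begin{equation}\label{groth}
Evv^T-\tfrac2\pi\Lambda\Lambda^T\succeq0.
\end{equation}
This gives $h(B_\infty^m)\le\pi/2$.

Now let $\Lambda$ map the unit ball into $B_1^m$, so that $\|\Lambda^Tv\|_2\le1$ on $B_\infty^m$. Semidefinite duality, followed by (\ref{groth}) for the matrix $W^{1/2}$, gives
$$
\min\{\tr\Delta:\Delta\succeq\Lambda\Lambda^T,\ \Delta\mbox{ diagonal}\}=\max\{\tr(W\Lambda\Lambda^T):W\succeq0,\ W_{jj}=1\}\le\tfrac\pi2.
$$
Nonnegative diagonal matrices of trace at most one belong to $\cS(B_1^m)$, so $h(B_1^m)\le\pi/2$. If $Q\subseteq Q'\subseteq bQ$, then $h(Q')\le b^2h(Q)$, and $h$ is invariant under scaling. Comparing $B_p^m$ with $B_1^m$ and with $B_\infty^m$ gives both bounds on $h$.

Let $S=\sum_{i\le k}\epsilon_iv_i$ with $v_i\in B_p^m$. For $p\le2$, the triangle inequality in $L^{2/p}$ gives
$$
(E\|S\|_p^2)^{p/2}\le\sum_j\Bigl(\sum_iv_{ij}^2\Bigr)^{p/2}\le\sum_{i,j}|v_{ij}|^p\le k.
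$$
For $2\le p<\infty$, Khintchine's inequality with constant $\sqrt p$ and the triangle inequality in $\ell_{p/2}$ give
$$
E\|S\|_p^2\le p\Bigl(\sum_j\Bigl(\sum_iv_{ij}^2\Bigr)^{p/2}\Bigr)^{2/p}\le pk.
$$
\end{proof}

\section{Optimal Learning Rates of Multi-task Algorithms}

\subsection{Lower Bounds for All Algorithms}

A model gives a lower bound through the van Trees inequality \cite{GL}. We prove the form that we need.

\begin{lemma}\label{vantrees}
Let $(d,\Omega,\Sigma)$ be admissible and $0<\alpha\le1$. Suppose that for each $x$ there is a model in $Q$ with parameter $\theta\in\Theta$, mean $\alpha\Phi(x)\theta$, and information at most $\pi^2\Phi(x)^T\Sigma(x)^{-1}\Phi(x)$. Suppose also that the outcome set is constant on the cells of a finite Borel partition of $X$, and that the values and probabilities are Borel in $x$. Then
$$
\cM_n\ge\frac{\alpha^2}{\pi^2}\tr\Gamma.
$$
\end{lemma}
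\begin{proof}
Write $D^{-1}\Omega D^{-1}=U\diag(\omega_j)U^T$ with $U$ orthogonal, so that $\sum_j\omega_j\le1$. Let $\xi_1,\dots,\xi_d$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The vector $\theta:=DU\diag(\sqrt{\omega_j})\xi$ lies in $\Theta$. Its density $\varphi$ is continuously differentiable and has Fisher information $\pi^2\Omega^{-1}$. For each $\theta$, the models define a member of $\cP$ with $f_\rho=\alpha\Phi\theta$.

Given an algorithm, take the first $d$ coefficients of $f_\bz/\alpha$ and let $\hat\theta$ be the nearest point of $\Theta$. Then $\|f_\bz-f_\rho\|_\rho\ge\alpha\|\hat\theta-\theta\|_2$, and $\hat\theta$ is a function of the inputs $x_i$ and the outcomes $w_i$. Put
$$
\sigma:=\nabla_\theta\log\Bigl(\varphi(\theta)\prod_{i=1}^np_\theta(w_i|x_i)\Bigr).
$$
Integration by parts in $\theta$ gives $E(\hat\theta-\theta)\sigma^T=I$. Given $\theta$, the scores of the $n$ samples are independent and centered, so $E\sigma\sigma^T\preceq\pi^2(\Omega^{-1}+nJ)=\pi^2\Gamma^{-1}$. Consequently,
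$$
\tr\Gamma=E(\hat\theta-\theta)^T\Gamma\sigma\le\bigl(E\|\hat\theta-\theta\|_2^2\bigr)^{1/2}(\pi^2\tr\Gamma)^{1/2},
$$
which proves the lemma.
\end{proof}

\begin{theorem}\label{lower}
If $\cF$ is compatible with $Q$, then
\begin{enumerate}
\item[(a)] $\cB_n\le8\pi^2h(Q)\,\cM_n$;
\item[(b)] $\cB_n\le256\pi^2t_k(Q)\,\cM_n$ for every integer $k>2h(Q)$;
\item[(c)] $\cB_n\le1024\pi^2\sqrt m\,\cM_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an admissible triple. In each case we construct the models required by Lemma \ref{vantrees}. The matrix $\Lambda(x):=\Phi(x)D$ is continuous in $x$. Since $\cF$ is compatible and $\rho_X$ has full support, $\Lambda(x)$ maps $B_2^d$ into $Q$ for every $x$.

Let $h>h'>h(Q)$. For each $x$ there is $\Sigma_x\in\cS(Q)$ with $\Lambda(x)\Lambda(x)^T\preceq h'\Sigma_x$. Hence $\Lambda\Lambda^T\preceq h'\Sigma_x+(h-h')\Sigma_*$ on a neighborhood of $x$. By compactness there is a finitely valued Borel map $\Sigma_0:X\to\cS(Q)$ with $\Lambda\Lambda^T\preceq h\Sigma_0$ everywhere. Put $\tilde\Sigma:=(\Sigma+\Sigma_0)/2$. For $\theta\in\Theta$, the vector $u:=\Phi(x)\theta$ satisfies $uu^T\preceq\Lambda\Lambda^T\preceq2h\tilde\Sigma$. Therefore
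$$
u\in Q,\qquad|u|_{\tilde\Sigma}^2\le2h,\qquad\tilde\Sigma^{-1}\preceq2\Sigma^{-1}.
$$

(a) Apply Lemma \ref{single} with the matrix $\tilde\Sigma(x)$ and the parameter $u/\sqrt{2h}$. This gives $\alpha^2=1/(8h)$ and information at most $\Phi^T\Sigma^{-1}\Phi$. Let $h$ decrease to $h(Q)$.

(b) Take $h=k/2$, and apply Lemma \ref{amplify} with $\tilde\Sigma(x)$ and $u$. This gives $\alpha^2=1/(256t_k(Q))$ and information at most $6\Phi^T\Sigma^{-1}\Phi$. Note that $6<\pi^2$.

(c) We treat directions of low and high information separately. Put $\xi:=D^{-1}\theta\in B_2^d$ and $H:=\Lambda^T\Sigma^{-1}\Lambda$. Let $\Pi$ be the spectral projection of $H$ for the eigenvalues larger than $\sqrt m$. Let $T:=(\Lambda\Lambda^T)^{1/2}$ and $U:=T^+\Lambda$, where $T^+$ is the pseudo-inverse. These matrices are Borel in $x$, and $\Lambda=TU$, $T=\Lambda U^T$, $\|U\|_2\le1$. In particular $TB_2^m\subseteq Q$. Set
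$$
u_1:=m^{-1/4}\Lambda(I-\Pi)\xi,\qquad u_2:=m^{-1/4}U\Pi\xi.
$$

Since $|u_1|_\Sigma\le1$, Lemma \ref{single} with parameter $u_1/8$ gives a value $y'\in Q$ with mean $u_1/16$ and information about $\xi$ at most $H$. Independently, apply Lemma \ref{amplify} to the ball $B_2^m$, the matrix $I/m\in\cS(B_2^m)$, the integer $k=m$ and the parameter $u_2$. As $t_m(B_2^m)=1$, this gives $y''\in B_2^m$ with mean $u_2/16$ and information about $\xi$ at most
$$
3\sqrt m\,\Pi U^TU\Pi\preceq3\sqrt m\,\Pi\preceq3H.
$$
The value $(y'+Ty'')/2$ lies in $Q$ and has mean $\alpha\Phi\theta$ with $\alpha=m^{-1/4}/32$. The total information about $\theta$ is at most $4D^{-1}HD^{-1}=4\Phi^T\Sigma^{-1}\Phi$.
\end{proof}

\subsection{Lower Bounds for Linear Algorithms}

The examples use noise that affects one task at a time. The error of a linear algorithm depends only on the covariance of this noise, whereas an $\ell_1$ fit can remove most of it. The use of $\ell_1$ decoding on almost Euclidean subspaces comes from compressed sensing \cite{CT,KT}. We need Kashin's theorem.

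\begin{lemma}\label{kashin}\cite{Kashin}
There is an absolute constant $C_0$ such that every $\bR^m$ has a subspace $V$ with $\dim V\ge m/2$ and $\|u\|_2\le C_0m^{-1/2}\|u\|_1$ for all $u\in V$.
\end{lemma}

On the circle $\bR/2\pi\bZ$ we use the scalar kernel
$$
k_0(x,x'):=\sum_{l\in\bZ}2^{-|l|}\cos l(x-x').
$$
It satisfies $k_0(x,x)=3$, and its eigenvalues for the uniform measure are $2^{-|l|}$. Adding $\eta k_0I$ with $\eta>0$ makes a matrix-valued kernel universal, because the resulting space contains all trigonometric polynomials.

\begin{prop}\label{example}
Let $s\in\bN$, and suppose that $Q$ contains $B_1^m$ and $s^{-1/2}B_2^m$. Set
$$
\tau:=\max_{v_1,\dots,v_s\in Q}E\Bigl\|\frac1s\sum_{i=1}^s\epsilon_iv_i\Bigr\|_1^2.
$$
For every $n>s$ there are $X,\rho_X,K,R$ such that $\cF$ is compatible with $Q$ and
$$
\cL_n\ge\frac1{12n},\qquad\cM_n\le\frac{81C_0^2}n\cdot\frac{s\tau}m.
$$
\end{prop}
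\begin{proof}
Let $X$ be the disjoint union of two circles $X_1,X_2$, carrying uniform measures of masses $\mu:=s/n$ and $1-\mu$. Extend $k_0$ by zero to pairs of points on different circles. Let $P$ be the orthogonal projection onto the subspace $V$ of Lemma \ref{kashin}, and let $\psi$ be the indicator of $X_1$. For a small $\eta>0$ put
$$
K(x,x'):=(1-\eta)\psi(x)\psi(x')P+\eta k_0(x,x')I,\qquad R:=\frac{\mu^{1/2-r}}{2\sqrt s}.
$$
The functions $\psi u$ with $u\in V$ have eigenvalue $\mu$. The other eigenfunctions are trigonometric, with eigenvalues $\eta\mu2^{-|l|}$ and $\eta(1-\mu)2^{-|l|}$. Hence $\cF$ contains $\psi u$ whenever $u\in V$ and $\|u\|_2\le1/(2\sqrt s)$. By the Cauchy--Schwarz inequality, every $f\in\cF$ has the form
\begin{equation}\label{split}
f=\psi u+g,\qquad u\in V,\quad\|u\|_2\le\frac1{2\sqrt s},\quad\sup_x\|g(x)\|_2\le\delta,
\end{equation}
where $\delta=O(\eta^r)$ as $\eta\to0$, uniformly in $f$. For small $\eta$ we get $\|f(x)\|_2\le s^{-1/2}$, so $\cF$ is compatible with $Q$. Let $N$ be the number of inputs in $X_1$. It has mean $s$ and variance at most $s$.

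We first bound $\cL_n$. Draw $u$ uniformly from the sphere of radius $1/(2\sqrt s)$ in $V$. Let $y=0$ on $X_2$ and $y=u+\zeta$ on $X_1$, where $\zeta$ is independent of $(x,u)$ and uniform on the $2m$ vectors $\pm e_j/2$. Then $y$ is the midpoint of $2u\in Q$ and $2\zeta\in Q$, and $f_\rho=\psi u$. With $d:=\dim V$,
$$
Euu^T=\frac P{4sd},\qquad E\zeta\zeta^T=\frac I{4m}.
$$
Let $\tilde u$ be the average of $f_\bz$ over $X_1$, so that $\|f_\bz-f_\rho\|_\rho^2\ge\mu\|\tilde u-u\|_2^2$. For a linear algorithm and fixed $\bx$, the mean of $\|\tilde u-u\|_2^2$ depends only on the first two moments of $u$ and the noise. It is therefore at least the Bayes risk of the Gaussian problem with the same moments, namely
$$
\frac d{4sd+4mN}\ge\frac1{4s+8N}.
$$
Jensen's inequality gives $\cL_n\ge\mu/(12s)=1/(12n)$.

We next bound $\cM_n$. Let $\rho\in\cP$ be arbitrary, and decompose $f_\rho$ as in (\ref{split}). Put $\bar y:=\frac1s\sum_i\psi(x_i)y_i$. Among the points of $V$ nearest to $\bar y$ in $\|\cdot\|_1$, let $\hat u$ be the one of least Euclidean norm, and take $f_\bz:=\psi\hat u$. By Lemma \ref{kashin},
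$$
\|\hat u-u\|_2\le C_0m^{-1/2}\|\hat u-u\|_1\le2C_0m^{-1/2}\|\bar y-u\|_1.
$$
Here $\|E\bar y-u\|_1\le\sqrt m\,\delta$. Symmetrizing, and dividing the $N$ terms from $X_1$ into at most $1+N/s$ groups of size at most $s$, we get
$$
E\|\bar y-E\bar y\|_1^2\le4E\Bigl\|\frac1s\sum_{i=1}^n\epsilon_i\psi(x_i)y_i\Bigr\|_1^2\le4\tau E(1+N/s)^2\le20\tau.
$$
Thus $(E\|f_\bz-f_\rho\|_\rho^2)^{1/2}\le C_0\sqrt{80\mu\tau/m}+(2C_0+1)\delta$. The claim follows for small $\eta$.
\end{proof}

\subsection{Final Learning Rates}

The bounds of the last two subsections match.

\begin{theorem}\label{price}
There are absolute constants $c,C>0$ such that the following hold for all $m\in\bN$ and $r>0$.
\begin{itemize}
\item If $1\le p\le2$ and $\gamma:=(2/p-1)(2-2/p)$, then $c\,m^\gamma\le G(B_p^m)\le C\,m^\gamma$.
\item If $2\le p\le\infty$, then $G(B_p^m)\le C\min\{p,m^{2/p}\}$.
\item Every $Q$ satisfies $G(Q)\le C\sqrt m$, and some $Q$ satisfies $G(Q)\ge c\sqrt m$.
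\end{itemize}
Both lower bounds are attained, by suitable problems, at every sample size $n>m$. In particular, $G(B_p^m)$ is bounded in $m$ if and only if $p=1$ or $2\le p\le\infty$.
\end{theorem}
\begin{proof}
By Theorem \ref{upper}, the upper bounds follow from bounds on $\cB_n/\cM_n$. For $p\le2$, take
$$
k:=\lfloor\pi m^{2-2/p}\rfloor+1\le5m^{2-2/p}.
$$
Lemma \ref{constants} gives $k>2h(B_p^m)$ and $t_k(B_p^m)\le5m^\gamma$, and we apply Theorem \ref{lower}(b). For $p\ge2$ we combine Lemma \ref{constants} with parts (a) and (b). For general $Q$ we use part (c).

By Proposition \ref{example}, the lower bounds follow from bounds on $m/(s\tau)$. For $Q=B_p^m$ with $p\le2$, take $s:=\lceil m^{2/p-1}\rceil\le m$. Both required inclusions hold. Since $\|\cdot\|_1\le m^{1-1/p}\|\cdot\|_p$, Lemma \ref{constants} gives $\tau\le(m/s)^{2-2/p}$. Hence
$$
\frac m{s\tau}\ge\frac{m^{2/p-1}}s\,s^{2-2/p}\ge\frac12m^\gamma.
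$$
Finally take $s:=\lceil\sqrt m\,\rceil$ and $Q:=\conv(B_1^m\cup s^{-1/2}B_2^m)$. Each $v_i\in Q$ is the sum of a vector in $B_1^m$ and a vector in $s^{-1/2}B_2^m$. Thus $\sqrt\tau\le1+\sqrt m/s\le2$, and $m/(s\tau)\ge\sqrt m/8$.
\end{proof}

The exponent $\gamma$ is largest at $p=4/3$, where it equals $1/4$.

We now return to the setting of \cite{GZ}, where $Q=[-M,M]^m$ and $\frac12<r\le1$, and where compatibility is not assumed. For $\kappa\ge1$ and $\log(2/\delta)\ge1$, the estimate given there is that, with a suitable $\lambda$ and with confidence $1-\delta$,
\begin{equation}\label{GZrate}
\|f_{\bz,\lambda}-f_\rho\|_\rho\le4\kappa\log(2/\delta)(3\kappa M)^{\frac{2r-1}{2r+1}}R^{\frac2{2r+1}}\,m^{\frac{6r-1}{4r+2}}\,n^{-\frac{2r-1}{4r+2}}.
\end{equation}
Put
$$
n_0:=m^2\bigl(\kappa^{2r}R/M\bigr)^{\frac4{2r-1}}.
$$
For $n\le n_0$, the right side of (\ref{GZrate}) is at least $4\sqrt mM$, while the zero function has error at most $\sqrt mM$. The next theorem therefore covers every sample size at which (\ref{GZrate}) improves on the zero function.

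\begin{theorem}\label{cube}
Let $Q=[-M,M]^m$, and assume one of the following:
\begin{itemize}
\item $\frac12<r\le1$ and $n\ge n_0$;
\item $r>0$, $n\ge1$, and $\cF$ is compatible with $Q$.
\end{itemize}
Then, for every $m$, $K$ and $\rho_X$,
$$
\frac{\cB_n}{373}\le\cM_n\le\cL_n\le\cB_n.
$$
\end{theorem}
\begin{proof}
In the compatible case, Theorem \ref{lower}(a) and $h(Q)\le\pi/2$ give $\cB_n\le4\pi^3\cM_n$. We reduce the first case to this one.

For $\lambda>0$, take $A:=\diag(\lambda_j/(\lambda_j+\lambda))\Phi^T$ in (\ref{PsiA}). The first term is $\max_jR^2\lambda_j^{2r}\lambda^2/(\lambda_j+\lambda)^2\le R^2\lambda^{2r}$. For the second, $(\lambda_j+\lambda)^2\ge4\lambda_j\lambda$ gives
$$
\|A(x)v\|_2^2\le\frac{v^TK(x,x)v}{4\lambda}\le\frac{m^2\kappa^2M^2}{4\lambda},\qquad v\in Q.
$$
By (\ref{minA}),
\begin{equation}\label{ridge}
\cB_n\le R^2\lambda^{2r}+\frac{m^2\kappa^2M^2}{4n\lambda}.
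\end{equation}
Let $\lambda_*:=(M/(\kappa R))^{2/(2r-1)}$ and $b:=R\lambda_*^r=M\sqrt{\lambda_*}/\kappa$. Then $n_0=m^2\kappa^4/\lambda_*^2$, so (\ref{ridge}) with $\lambda=\lambda_*/2$ gives $\cB_n\le b^2$.

Let $\cF'\subseteq\cF$ be the ellipsoid with semi-axes $a_j':=\min\{a_j,M\sqrt{\lambda_j}/\kappa\}$, and let $\cB_n'$ and $\cM_n'$ be its associated quantities. Its members satisfy $\|f\|_K\le M/\kappa$, so it is compatible with $Q$. If $a_j'<a_j$, then $\lambda_j>\lambda_*$ and hence $a_j'\ge b$.

Take any triple $(d,\Omega,\Sigma)$ admissible for $\cF$. Since $\Gamma\preceq\Omega$ and $\tr\Gamma\le b^2$,
$$
\sum_j\frac{\Gamma_{jj}}{(a_j')^2}\le\sum_j\frac{\Omega_{jj}}{a_j^2}+\frac{\tr\Gamma}{b^2}\le2.
$$
Thus $(d,\Gamma/2,\Sigma)$ is admissible for $\cF'$. As $2\Gamma^{-1}+nJ\preceq3\Gamma^{-1}$, we get $\cB_n'\ge\frac13\tr\Gamma$. Therefore
$$
\cB_n\le3\cB_n'\le12\pi^3\cM_n'\le373\,\cM_n.
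$$
\end{proof}

Maximizing over the kernel gives the best possible exponents in (\ref{GZrate}). The upper bound below is of the kind found in \cite{SZ,CDV}.

\begin{coro}\label{worst}
Let $Q=[-1,1]^m$, $R=1$, $\frac12<r\le1$ and $n\ge m^2$. Then
$$
\frac1{25000}\Bigl(\frac{m^2}n\Bigr)^{\frac{2r}{2r+1}}\le\sup_{X,\rho_X,K:\ \kappa=1}\cM_n\le\frac54\Bigl(\frac{m^2}n\Bigr)^{\frac{2r}{2r+1}}.
$$
\end{coro}
\begin{proof}
Put $\lambda:=(m^2/n)^{1/(2r+1)}\le1$. The upper bound follows from (\ref{ridge}). For the lower bound, let $N:=\lceil m/\lambda\rceil$, $\eta:=\lambda/10$ and ${\bf1}:=(1,\dots,1)^T$. On the circle with the uniform measure take
$$
K(x,x'):=\frac{1-3\eta}N\sum_{l=1}^N\cos l(x-x')\,{\bf1}{\bf1}^T+\eta k_0(x,x')I.
$$
Then $\kappa=1$. The $2N$ eigenfunctions $\sqrt{2/m}\cos(lx){\bf1}$ and $\sqrt{2/m}\sin(lx){\bf1}$, $1\le l\le N$, have eigenvalues at least $m/(4N)\ge\lambda/8$. All other eigenvalues are at most $\eta$. Hence
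$$
d=2N,\qquad\Omega=\frac{(\lambda/8)^{2r}}{2N}I,\qquad\Sigma=\frac12({\bf1}{\bf1}^T+I)
$$
is an admissible triple, with $J=\frac2{m+1}I$. Since $n/(mN)\le\lambda^{-2r}$,
$$
\cB_n\ge\Bigl((8/\lambda)^{2r}+\frac n{(m+1)N}\Bigr)^{-1}\ge\frac{\lambda^{2r}}{65}.
$$
Theorem \ref{cube} completes the proof.
\end{proof}

For a fixed small error, (\ref{GZrate}) asks for order $m^{(6r-1)/(2r-1)}\ge m^5$ samples. By Corollary \ref{worst}, order $m^2$ is sufficient, and in the worst case it is necessary for every algorithm. When $m=1$, the quantity $\cB_n$ is Pinsker's linear minimax risk \cite{Pinsker} for noise variance $M^2/n$. For $m>1$, the supremum over $\Sigma$ in (\ref{Bn}) accounts for the least favorable dependence between the tasks.

We close with the limits of these results. The linear algorithm of Theorem \ref{upper} uses $\rho_X$, and we do not claim that the unweighted network $f_{\bz,\lambda}$ attains $\cB_n$ for every kernel. The lower bounds on $\cM_n$ hold for all algorithms, but those on $\cL_n$ do not cover parameters chosen from the outputs, as in cross-validation. The range $0<r\le\frac12$, left open in \cite{GZ}, is covered here only for compatible ellipsoids. For $2<p<\infty$, we do not know whether the bound on $G(B_p^m)$ can be made independent of $p$ as well as of $m$.

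\begin{thebibliography}{99}
\small
\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming, {\it IEEE Trans. Inform. Theory} {\bf 51} (2005), 4203--4215.
\bibitem{CDV} A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, {\it Found. Comput. Math.} {\bf 7} (2007), 331--368.
\bibitem{CS} F. Cucker and S. Smale, On the mathematical foundations of learning, {\it Bull. Amer. Math. Soc.} {\bf 39} (2002), 1--49.
\bibitem{DLM} D. L. Donoho, R. C. Liu and B. MacGibbon, Minimax risk over hyperrectangles, and implications, {\it Ann. Statist.} {\bf 18} (1990), 1416--1437.
\bibitem{EMP} T. Evgeniou, C. A. Micchelli and M. Pontil, Learning multiple tasks with kernel methods, {\it J. Mach. Learn. Res.} {\bf 6} (2005), 615--637.
\bibitem{GL} R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, {\it Bernoulli} {\bf 1} (1995), 59--79.
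\bibitem{GZ} J. Gui and H. Zhang, Learning rates for multi-task regularization networks, arXiv:2104.00453.
\bibitem{Jarchow} H. Jarchow, On Hilbert--Schmidt spaces, {\it Rend. Circ. Mat. Palermo} (2), Suppl. 2 (1982), 153--160.
\bibitem{JN} A. Juditsky and A. Nemirovski, Near-optimality of linear recovery from indirect observations, {\it Math. Stat. Learn.} {\bf 1} (2018), 171--225.
\bibitem{Kashin} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, {\it Izv. Akad. Nauk SSSR Ser. Mat.} {\bf 41} (1977), 334--351.
\bibitem{KT} B. S. Kashin and V. N. Temlyakov, A remark on compressed sensing, {\it Math. Notes} {\bf 82} (2007), 748--755.
\bibitem{KO} M. S. Keane and G. L. O'Brien, A Bernoulli factory, {\it ACM Trans. Model. Comput. Simul.} {\bf 4} (1994), 213--219.
\bibitem{LD} D. Levy and J. C. Duchi, Necessary and sufficient geometries for gradient methods, arXiv:1909.10455.
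\bibitem{LMMG} Z. Li, D. Meunier, M. Mollenhauer and A. Gretton, Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm, {\it J. Mach. Learn. Res.} {\bf 25} (2024), arXiv:2312.07186.
\bibitem{MSMGL} D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton and Z. Li, Optimal rates for vector-valued spectral regularization learning algorithms, arXiv:2405.14778.
\bibitem{MP} C. A. Micchelli and M. Pontil, On learning vector-valued functions, {\it Neural Comput.} {\bf 17} (2005), 177--204.
\bibitem{NP} \c S. Nacu and Y. Peres, Fast simulation of new coins from old, {\it Ann. Appl. Probab.} {\bf 15} (2005), 93--115.
\bibitem{NPS} R. Niazadeh, R. Paes Leme and J. Schneider, Combinatorial Bernoulli factories, arXiv:2011.03865.
\bibitem{PN} R. Paes Leme and R. Niazadeh, Combinatorial Bernoulli factories with polynomially many coins, arXiv:2611.17223.
\bibitem{PWX} R. Pathak, M. J. Wainwright and L. Xiao, Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints, {\it Ann. Statist.} {\bf 52} (2024), arXiv:2303.12613.
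\bibitem{Pinsker} M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, {\it Problems Inform. Transmission} {\bf 16} (1980), 120--133.
\bibitem{Pisier} G. Pisier, Grothendieck's theorem, past and present, {\it Bull. Amer. Math. Soc.} {\bf 49} (2012), 237--323.
\bibitem{Rietz} R. E. Rietz, A proof of the Grothendieck inequality, {\it Israel J. Math.} {\bf 19} (1974), 271--276.
\bibitem{Sion} M. Sion, On general minimax theorems, {\it Pacific J. Math.} {\bf 8} (1958), 171--176.
\bibitem{SZ} S. Smale and D.-X. Zhou, Learning theory estimates via integral operators and their approximations, {\it Constr. Approx.} {\bf 26} (2007), 153--172.
\end{thebibliography}
\end{document}
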